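# Random local improvement stalls on every polytope with polynomially many facets

Claude

*Autonomous unpublished manuscript*

### A lower bound for the Ball Walk with a random linear objective

## Abstract

We study the maximisation of a linear function over an $n$-dimensional polytope by greedy random search: try a step in a uniformly random direction, and keep it if it is feasible and improving. Dyer, Kannan and Stougie showed that such a method runs in polynomial time after the polytope has been smoothed. We show that without smoothing it fails on *every* polytope with polynomially many facets. From any interior starting point, for almost every objective direction and any fixed $\alpha>0$, a constant fraction of the initial optimality gap remains after $\exp(n^{1/2-\alpha})$ trials, with high probability. The step lengths may be chosen by any rule, even one that knows the instance, provided each is fixed before its direction is drawn.

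The exponent $1/2$ is best possible. On the cube, starting from the centre, Gaussian steps of a fixed scale close all but a vanishing fraction of the gap in $\exp(n^{1/2+o(1)})$ trials, for almost every objective direction.

## 1 Introduction

This paper concerns the linear program

$$\begin{array}{rl}\max & \langle c,x\rangle\\ \text{subject to} & x\in S=\{x\in\mathbb R^n \mid Ax\le b\},\end{array}$$

where $A$ has $m$ rows and $S$ is bounded. We write $\operatorname{gap}(x)=\max_{y\in S}\langle c,y-x\rangle$.

The Ball Walk algorithm of Dyer, Kannan and Stougie [7] samples a point from a small ball around the current one, and moves there if the new point is feasible and sufficiently better. They proved a polynomial time bound for smooth feasible sets; see also Kannan and Nolte [10]. For the polytopes of two-stage stochastic programming, they run the walk on a slightly larger smooth set. Their reason is that at a vertex of the orthant only an exponentially small fraction of the directions is feasible.

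That example involves a bad starting point. It leaves open whether smoothing can be avoided by starting near the centre, by adapting the radius, or by restricting attention to well-rounded polytopes and typical objectives. We show that none of these suffices.

Fix any polytope and any interior point $x_0$, and let $c$ be a uniformly random unit vector. Let $n$ be large and $n\le T\le\exp(\sqrt n/\ln^{10}m)$. For every rule that chooses step lengths before directions, Theorem 5.1 shows that the point $X_T$ reached after $T$ trials satisfies

$$\operatorname{gap}(X_T)\ \ge\ \alpha_0\,\frac{\ln(\sqrt n/\ln T)}{\ln m}\,\operatorname{gap}(x_0)$$

with probability at least $1-T^{-2}$, where $\alpha_0>0$ is an absolute constant. For $m\le n^p$ and $T=\exp(n^{1/2-\alpha})$ the fraction is at least $\alpha_0\alpha/p$.

The closest lower bound known to us is due to Jägersküpper [9]. It covers isotropic sampling with arbitrary step lengths, and is linear in $n$. Jamming at constraints is also familiar for evolution strategies. Arnold and Brauer [1], for example, explain how success-based step-size control can fail at a single linear constraint. We know of no earlier superpolynomial bound that holds for all step lengths on all polytopes with polynomially many facets. Some restriction on the algorithm is necessary, since on well-rounded bodies $\tilde O(n^2)$ membership queries suffice [11]. Vempala [15] recently proved a nearly matching lower bound.

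The proof shows that the walk hardly feels the boundary, as long as its acceptance probability is well above $e^{-\sqrt n}$. It therefore behaves like a free Brownian motion with drift $c$, and must stall before that motion gets far outside $S$. On a polytope with few facets this happens well short of the optimum.

Section 2 defines the algorithms. In Section 3 we show that the Gaussian measure of a polyhedron is stable, in the *relative* sense, under small dilations and generic translations. Nazarov's inequality (see [4]) is an additive estimate of this kind, but our sets can have exponentially small measure. Section 4 analyses one accepted step, and Section 5 proves the lower bound. In Section 6 we show that its exponent is attained on the cube.

## 2 Greedy isotropic search

We consider all algorithms of the form shown in Figure 1. The choice of $h$ and $\vartheta$ may depend measurably on $S$, $c$, all earlier trials and additional randomness.

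```
Procedure Greedy
begin x ← x_0;
    for j ← 1, ..., T do
        choose a scale h > 0 and a threshold ϑ ∈ [0,1];
        draw g uniformly from the sphere of radius √n;
        if x + hg ∈ S and <c,g> > ϑ then x ← x + hg;
        X_j ← x;
    endfor;
end;
```

Figure 1: Greedy isotropic search

Since $h$ may be random, every spherically symmetric proposal is included. Gaussian proposals with $\vartheta=0$ give the (1+1) evolution strategy with rejection of infeasible points, under any step-size control.

The Ball Walk of [7], with radius $r$, precision $\epsilon\le1$, gradient bound $\tau=1$ and exact evaluations, has $h=rU^{1/n}/\sqrt n$ and $\vartheta=\epsilon/(6U^{1/n})$, where $U$ is uniform on $[0,1]$. Here $\vartheta>1$ has probability at most $6^{-n}$ per trial, which is negligible for our values of $T$.

In Sections 3–5 we use the following conditions.

**Assumptions A:**

1. $S=\{x\mid Ax\le b\}$ is bounded, $A$ has $m$ rows, and $x_0$ is an interior point of $S$;
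2. $c$ is uniformly distributed on the unit sphere;
3. $n$ exceeds a sufficiently large absolute constant, and $n\le T\le\exp(\sqrt n/\ln^{10}m)$.

Note that $m>n$. We put

$$\Lambda=\ln m,\qquad V=4\ln T,\qquad \eta=\frac{\Lambda^2V}{\sqrt n},$$

so that

$$n^{-1/2}\le\eta\le4\Lambda^{-8},\qquad V\le\eta\sqrt n. \tag{1}$$

In particular $\eta\to0$ as $n\to\infty$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. For vectors, $O(\cdot)$ refers to the Euclidean norm $|\cdot|$.

We write $\gamma$ for standard Gaussian measure, $\varphi$ for its density, and $\gamma_C$ for $\gamma$ conditioned on $C$. The one-dimensional distribution function is $\Phi$. Unless stated otherwise, $\xi$ has law $\gamma$. The nearest-point projection onto $C$ is $\Pi_C$. We use Gaussian concentration, isoperimetry and integration by parts without further reference.

## 3 The Gaussian measure of a polyhedron

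Call $C$ *admissible* if it has non-empty interior and equals $\{x\mid Ax\le b'\}$ for some $b'$. Translates and positive dilates of admissible sets are admissible. Let $F_C(\xi)$ be the span of the rows of $A$ that are active at $\Pi_C\xi$. Define

$$I(C)=-\ln\gamma(C),\qquad d(C)=\mathbf E\operatorname{dist}(\xi,C)^2,\qquad k(C)=\mathbf E\dim F_C(\xi).$$

We measure how closely a vector is aligned with small sets of facet normals by the norm

$$\|y\|_*=\sqrt{\frac n\Lambda}\ \max_F\frac{|\Pi_Fy|}{\sqrt{\dim F+V}},$$

where $F$ ranges over the subspaces spanned by rows of $A$.

**Lemma 3.1** *We have $\Pr\{\|\xi\|_*>3\sqrt n\}\le 2e^{-V}$ and $\mathbf E\|\xi\|_*^4\lesssim n^2$.*

PROOF. There are at most $m^j$ subspaces $F$ of dimension $j$. For each, $|\Pi_F\xi|$ exceeds $(1+u)\sqrt{j+V}$ with probability at most $e^{-u^2(j+V)/2}$. Summing over $j$ gives
$$\Pr\{\|\xi\|_*>(1+u)\sqrt{n/\Lambda}\}\le2e^{-u^2V/2}\qquad(u\ge2\sqrt\Lambda).$$
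Both claims follow. □

The next proof starts from the formula for the degrees of freedom of a polyhedral projection, which is standard in statistics [13].

**Lemma 3.2** *For admissible $C$ we have $k(C)\lesssim\Lambda(d(C)+V)$. Moreover, there is an absolute constant $K_0\ge1$ such that, for all $a>0$ and $y\in\mathbb R^n$,*
$$\left|\ln\frac{d(aC-y)+V}{d(C)+V}\right|\le K_0\Lambda\left(|\ln a|+\frac{\|y\|_*}{\sqrt n}\right).$$

PROOF. Write $d,k,F$ for $d(C),k(C),F_C(\xi)$, and let $r=\xi-\Pi_C\xi$. Then $r\in F$, so for every $y$

$$|\langle y,r\rangle|\le\sqrt{\Lambda/n}\,\sqrt{\dim F+V}\;|r|\,\|y\|_*. \tag{2}$$

Near almost every $\xi$, the map $\Pi_C$ is the orthogonal projection onto the affine hull of one face. There the Jacobian of $r$ is $\Pi_F$. Integration by parts gives $k=\mathbf E\langle\xi,r\rangle$.

Since $|r|$ is 1-Lipschitz, $\mathbf E|r|^4\lesssim(d+1)^2$. Now (2) with $y=\xi$, Hölder's inequality and Lemma 3.1 yield
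$$k\lesssim\sqrt{(k+V)\Lambda(d+1)}.$$
Hence $k+V\lesssim\Lambda(d+V)$.

At $s=0$ we have
$$\frac{d}{ds}\,d(e^{-s}C)=2k-2d,\qquad \frac{d}{ds}\,d(C-sy)=2\,\mathbf E\langle y,r\rangle .$$
The first derivative is $O(\Lambda(d+V))$. By (2), the second is $O(\Lambda(d+V)\|y\|_*/\sqrt n)$. These bounds hold for every admissible set, so we may integrate them along a dilation and then a translation. □

To pass from $d$ to $I$ we use optimal transport.

**Theorem 3.1** *Brenier, Caffarelli (see [2, 5])*
*Let $C$ be closed and convex with non-empty interior. There is a 1-Lipschitz map $\Theta$, the gradient of a convex function, that carries $\gamma$ to $\gamma_C$. Almost everywhere, $\gamma(C)\varphi(x)=\varphi(\Theta x)\det D\Theta(x)$.* □

In particular $\gamma_C$ satisfies the Poincaré inequality

$$\operatorname{Var}f\le\mathbf E|\nabla f|^2. \tag{3}$$

The first assertion below is a case of Talagrand's transport inequality, and the computation follows Cordero-Erausquin [5].

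**Lemma 3.3** *For admissible $C,C'$ we have $d(C)\le2I(C)$ and $|\mathbf E_{\gamma_C}\xi|^2\le2I(C)$. Also*
$$I\big(\tfrac12(C+C')\big)\le\tfrac32I(C)+\tfrac14d(C')+k(C').$$

PROOF. Let $\omega(z)=z-1-\ln z\ge0$. Taking logarithms in Theorem 3.1 and integrating by parts,

$$I(C)=\mathbf E\left[\tfrac12|\Theta\xi-\xi|^2+\operatorname{tr}\omega(D\Theta)\right]. \tag{4}$$

This gives the first two inequalities.

Let $H=(\Theta+\Pi_{C'})/2$. It maps into $(C+C')/2$ and is the Lipschitz gradient of a convex function. It is therefore injective on the set of full measure where $DH$ exists and is positive definite. The area formula gives $\gamma((C+C')/2)\ge\int\varphi(Hx)\det DH(x)\,dx$. By Jensen's inequality and integration by parts,

$$I\big(\tfrac12(C+C')\big)\le\mathbf E\left[\tfrac12|H\xi-\xi|^2+\operatorname{tr}\omega(DH)\right]. \tag{5}$$

By convexity, $|H\xi-\xi|^2\le\frac12|\Theta\xi-\xi|^2+\frac12\operatorname{dist}(\xi,C')^2$.

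Let $0<\sigma_1\le\dots\le\sigma_n\le1$ be the eigenvalues of $D\Theta$, and let $p=\dim F_{C'}(\xi)$. The matrix $D\Pi_{C'}$ is an orthogonal projection of corank $p$. So the $j$th smallest eigenvalue of $DH$ lies in $[\sigma_j/2,1]$, and for $j>p$ it is at least $(1+\sigma_{j-p})/2$, by interlacing.

On $(0,1]$ the function $\omega$ decreases, with $\omega(z/2)\le\omega(z)+1$ and $\omega((1+z)/2)\le\omega(z)/2$. Hence
$$\operatorname{tr}\omega(DH)\le\tfrac32\operatorname{tr}\omega(D\Theta)+p.$$
Substituting in (5) and using (4) completes the proof. □

**Theorem 3.2** *Let $C$ be admissible with $I(C)\le2V$. If $\sqrt n\,|a-1|+\|y\|_*\le\sqrt n/\Lambda$, then*
$$|I(aC-y)-I(C)|\lesssim\eta\,\big(\sqrt n\,|a-1|+\|y\|_*\big).$$

PROOF. Let $C'=(2a-1)C-2y$, so that $(C+C')/2=aC-y$. Lemmas 3.2 and 3.3 give in turn
$$d(C)\lesssim V,\qquad d(C')\lesssim V,\qquad k(C')\lesssim\Lambda V,\qquad I(aC-y)\lesssim\Lambda V.$$
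These hold throughout the stated region, which is convex and symmetric about $(1,0)$.

By log-concavity of $\gamma$, the function $I(aC-y)$ is convex in $(a,y)$. A convex function $f$ with $0\le f\le M$ on the unit ball of a norm satisfies $|f(z)-f(0)|\le M\|z\|$ there. This gives the bound, since $\Lambda V\cdot\Lambda/\sqrt n=\eta$. □

## 4 One accepted step

Fix an admissible set $C\ni0$, a unit vector $c$ with $\|c\|_*\le6$, and $\vartheta\in[0,1]$. Let $g$ be uniform on the sphere of radius $\sqrt n$. Throughout this section we suppose that the event
$$\mathcal A=\{g\in C,\ \langle c,g\rangle>\vartheta\}$$
has probability at least $e^{-V}$.

The mean accepted step consists of a drift along $c$, a push $-w$ from the boundary, and a small error. The push can be long. However, it is nearly orthogonal to generic vectors, and it points almost inwards.

**Lemma 4.1** *We can write $\mathbf E[g\mid\mathcal A]=\lambda c-w+O(\eta^{1/3})$, where $\lambda\asymp1$ and*

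$$|\langle w,y\rangle|\lesssim\eta\|y\|_*\quad(y\in\mathbb R^n),\qquad \langle w,z\rangle\le O(\eta\sqrt n)\quad(z\in C). \tag{6}$$

PROOF. Put $u=\ln(1/\eta)$ and $C^\pm=(1\pm u/\sqrt n)C$. Let $\Sigma$ be the shell $\{\,||\xi|-\sqrt n|\le u\}$. Realise $g$ as $\sqrt n\,\xi/|\xi|$, and let $E_1=\mathcal A\cap\Sigma$. Since $0\in C$, on $\Sigma$ we have
$$\xi\in C^-\ \Rightarrow\ g\in C\ \Rightarrow\ \xi\in C^+.$$
As $|\xi|$ and $g$ are independent, $\gamma(C^+)\ge\gamma(E_1)\ge e^{-V}/2$. So Theorem 3.2 applies to $C^+$.

For the rest of the proof, expectations involving $\xi$ refer to $\mu=\gamma_{C^+}$. Define
$$w=-\mathbf E\xi,\qquad\bar\xi=\xi+w,\qquad Z=\langle c,\bar\xi\rangle.$$

*The push.* A change of variables gives

$$I(C^+-y)-I(C^+)=\tfrac12|y|^2-\ln\mathbf Ee^{\langle y,\xi\rangle}. \tag{7}$$

Its gradient at $y=0$ is $w$, so Theorem 3.2 gives the first part of (6).

For $z\in C$ and $0\le s<1$, the set $(1-s)C^++sz$ lies in $C^+$, so its value of $I$ is at least $I(C^+)$. Differentiating at $s=0$,
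$$\langle w,z\rangle\le-\frac{d}{da}I(aC^+)\Big|_{a=1}\le O(\eta\sqrt n).$$

*The variance along $c$.* Let $f(s)$ be the expression (7) at $y=sc$. Then $f''(0)=1-\mathbf EZ^2$. Also $-f''''(s)$ is the fourth cumulant of $\langle c,\xi\rangle$ under a translated standard Gaussian conditioned on a convex set. This is $O(1)$ by (3). Thus, for $0<s\le1$,
$$f''(0)s^2-O(s^4)\le f(s)+f(-s)\le O(\eta s).$$
Taking $s=\eta^{1/3}$ gives $1-\mathbf EZ^2\lesssim\eta^{2/3}$.

*The drift.* We combine near-equality in (3) with Stein's method, as Courtade and Fathi [6] do. By (3), the bilinear form $\mathbf E\langle\nabla f_1,\nabla f_2\rangle-\operatorname{Cov}(f_1,f_2)$ is positive semidefinite. The Cauchy–Schwarz inequality for this form, with $f_1=Z$, gives for every test function $f$

$$\big|\mathbf E[\langle c,\nabla f\rangle-Zf]\big|\lesssim\eta^{1/3}\big(\mathbf E|\nabla f|^2\big)^{1/2}. \tag{8}$$

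Let $\psi(z)=\Phi(\min\{z,\vartheta\})\,(1-\Phi(\max\{z,\vartheta\}))/\varphi(z)$. It satisfies $0<\psi\le1$ and $|\psi'|\le1$ [3, Lemma 2.3], and
$$\psi'(z)-z\psi(z)=1-\Phi(\vartheta)-\mathbf 1_{z>\vartheta}.$$

Put $E_2=\{Z>\vartheta\}$. Taking $f=\psi(Z)$ in (8) gives $\mu(E_2)\ge1/10$. Taking $f=\psi(Z)\langle v,\bar\xi\rangle$ for each unit vector $v$, so that $\mathbf E|\nabla f|^2\le4$, gives
$$\mathbf E[\bar\xi\,\mathbf 1_{E_2}]=\mathbf E[\psi(Z)]\,c+O(\eta^{1/3}).$$
Since $\mathbf EZ^2\le1$, we have $\mathbf E\psi(Z)\asymp1$. With $\lambda=\mathbf E\psi(Z)/\mu(E_2)\asymp1$ we obtain

$$\mathbf E[\xi\mid E_2]=\lambda c-w+O(\eta^{1/3}). \tag{9}$$

*Return to the sphere.* By Theorem 3.2, $\mu(C^-)\ge1-O(u\eta)$. Next,
$$\gamma(aC^+)/\gamma(C^+)=\mathbf E\big[a^ne^{-(a^2-1)|\xi|^2/2}\big].$$
With $a^2=1\pm2/\sqrt n$, Theorem 3.2 gives $\mathbf Ee^{\mp(|\xi|^2-n)/\sqrt n}\lesssim1$. Outside $\Sigma$ we have $||\xi|^2-n|\ge u\sqrt n$, so $\mu(\Sigma)\ge1-O(\eta)$.

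On $C^-\cap\Sigma$, the event $E_1$ is the same as $Z>\vartheta|\xi|/\sqrt n+\langle c,w\rangle$. The right-hand side is $\vartheta+O(u\eta)$. Now $Z$ is log-concave with variance at least $1/2$, so its density is $O(1)$ [12]. Hence $\mu(E_1\triangle E_2)\lesssim u\eta$.

By (3), the covariance matrix of $\mu$ is at most the identity. The Cauchy–Schwarz inequality then shows that replacing $E_2$ by $E_1$ in (9) adds an error $O(\sqrt{u\eta})=O(\eta^{1/3})$.

Finally, $\mu$ conditioned on $E_1$ is $\gamma$ conditioned on $E_1$. So $\mathbf E[g\mid\mathcal A]$ equals $\mathbf E[\xi\mid E_1]$ times a scalar $1+O(u/\sqrt n)$. Since $|w|\lesssim\sqrt V$ by Lemma 3.3, this adds an error $O(u\eta)$. □

**Lemma 4.2** *The vector $g$, conditioned on $\mathcal A$, can be coupled with a standard Gaussian vector $\xi$ so that $\Pr\{|g-\xi|>6\sqrt V\}\le2e^{-V}$.*

PROOF. Rescale $g$ to have the length of an independent standard Gaussian vector. The result $\hat g$ has density at most $e^V$ with respect to $\gamma$. Also $|\hat g-g|\le2\sqrt V$ except with probability $e^{-V}$.

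If $B$ is closed and $\Pr\{\hat g\in B\}>e^{-V}$, then $\gamma(B)\ge e^{-2V}$. By isoperimetry, the $4\sqrt V$-neighbourhood $B'$ of $B$ then has $\gamma(B')\ge1-e^{-V}$. So every closed $B$ satisfies $\Pr\{\hat g\in B\}\le\gamma(B')+e^{-V}$. By Strassen's theorem [14], there is a coupling with $\Pr\{|\hat g-\xi|>4\sqrt V\}\le e^{-V}$. □

## 5 The lower bound

**Theorem 5.1** *There is an absolute constant $\alpha_0>0$ such that, under Assumptions A.1–A.3, every algorithm of the form in Figure 1 satisfies*
$$\operatorname{gap}(X_T)\ge\alpha_0\,\frac{\ln(\sqrt n/\ln T)}{\ln m}\,\operatorname{gap}(x_0)$$
*with probability at least $1-T^{-2}$ over $c$ and the trials.*

PROOF. Translate so that $x_0=0$. The function $d(S/s)$ is continuous in $s$, with limit $0$ as $s\to0$ and limit $n$ as $s\to\infty$. We may therefore rescale $S$, independently of $c$, so that
$$d(S)=\eta^{1/2}n=16\rho^2,\qquad\text{where }\rho=\tfrac14\eta^{1/4}\sqrt n.$$
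By (1), $V=o(\rho)$. We will discard a bounded number of events, each of probability $O(Te^{-V})=O(T^{-3})$.

Write $c=\zeta/|\zeta|$ with $\zeta$ standard Gaussian. We may assume $\sqrt n/2\le|\zeta|\le2\sqrt n$ and $\|\zeta\|_*\le3\sqrt n$. Hence $\|c\|_*\le6$.

Modify the algorithm to reject every trial whose acceptance probability, given the current point, $c$, $h$ and $\vartheta$, is below $e^{-V}$. This changes the run with probability at most $Te^{-V}$.

*Coupling with free motion.* Let $\mathcal F_j$ record $\zeta$, everything before trial $j$, the scale and threshold of trial $j$, and whether that trial is accepted. Let $h_j$ be its scale if it is accepted. Otherwise put $h_j=0$, so that the trial contributes nothing to the sums below.

Given $\mathcal F_j$, an accepted vector $g_j$ has the law studied in Section 4, with $C=(S-X_{j-1})/h_j$. Let $\lambda_j,w_j$ be given by Lemma 4.1, and let $\xi_j$ be given by Lemma 4.2. Put
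$$\ell_j=\sum_{i\le j}h_i^2,\qquad t_j=\sum_{i\le j}\lambda_ih_i.$$
Both are $\mathcal F_j$-measurable.

We say that the run *overflows* at the first $j$, if any, for which $\ell_j+t_j^2/|\zeta|^2\ge1$. In that case we reduce $h_j$ until equality holds, keeping $g_j,\xi_j,\lambda_j$, and stop. The shortened step still ends in $S$, by convexity. For the stopped run,

$$\sum h_j^2\le1,\qquad t_j\le|\zeta|,\qquad\sum h_j\lesssim\sqrt n. \tag{10}$$

Given $\mathcal F_j$, the vector $\xi_j$ is standard Gaussian. Join the partial sums of $h_j\xi_j$ by independent Brownian bridges of durations $h_j^2$, and continue independently after the last one. This produces a standard Brownian motion $W$, independent of $\zeta$, with $W(\ell_j)=\sum_{i\le j}h_i\xi_i$. By Lévy's maximal inequality and Lemma 3.1, we may assume

$$\sup_{\ell\le1}\|W(\ell)\|_*\le3\sqrt n,\qquad\sup_{\ell\le1}\langle c,W(\ell)\rangle\le\rho. \tag{11}$$

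*The walk follows the free motion.* Let
$$R_j=X_j-W(\ell_j)-t_jc.$$
We claim that $|R_j|\le\rho$ at all times before an overflow. Define
$$U_j=(g_j-\xi_j)\mathbf 1\{|g_j-\xi_j|\le6\sqrt V\}-\lambda_jc.$$
By Lemma 4.2 we may assume that no truncation occurs, so that $R_j-R_{j-1}=h_jU_j$. Truncation changes the conditional mean by $O(\sqrt n\,e^{-V/2})=O(\eta)$. Therefore
$$|U_j|\lesssim\sqrt V,\qquad \bar U_j:=\mathbf E[U_j\mid\mathcal F_j]=-w_j+O(\eta^{1/3}).$$

Before an overflow, the point $-X_{j-1}/h_j$ lies in $C$, because $0\in S$. So (6), (10) and (11) give

$$-\langle R_{j-1},w_j\rangle=h_j\Big\langle w_j,-\frac{X_{j-1}}{h_j}\Big\rangle+\big\langle w_j,W(\ell_{j-1})+t_{j-1}c\big\rangle\le O(\eta\sqrt n). \tag{12}$$

Suppose that $p$ is the first index with $|R_p|>\rho$, and that it precedes any overflow. Then
$$|R_p|^2=\sum_{j\le p}2h_j\langle R_{j-1},\bar U_j\rangle+\sum_{j\le p}h_j^2|U_j|^2+\sum_{j\le p}2h_j\langle R_{j-1},U_j-\bar U_j\rangle.$$
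By (10) and (12), the first two sums total at most
$$O(\eta n+\eta^{1/3}\sqrt n\,\rho+V)=o(\rho^2).$$
The third sum is a stopped martingale. Its increments have predictable bounds $O(h_j\rho\sqrt V)$, whose squares sum to $O(\rho^2V)$. By the Azuma–Hoeffding inequality, it reaches $\rho^2/2$ with probability at most $\exp(-\Omega(\rho^2/V))\le e^{-V}$. Discarding this event proves the claim.

*There is no overflow.* Let $\Gamma(\ell)=W(\ell)+\sqrt{1-\ell}\,\zeta$. At an overflow we have $W(\ell_j)+t_jc=\Gamma(\ell_j)$, and so

$$\operatorname{dist}(\Gamma(\ell_j),S)\le|R_j|\le\rho+O(\sqrt V)\le2\rho. \tag{13}$$

For fixed $\ell\in[0,1]$, however, $\Gamma(\ell)$ is standard Gaussian. Its distance from $S$ has second moment $16\rho^2$ and variance at most $1$. By concentration we may assume that this distance is at least $3\rho$ for all $\ell\in\{0,1/n,\dots,1\}$.

By Lévy's inequality we may also assume that $W$ moves by at most $3$ from the start of each of these intervals. The term $\sqrt{1-\ell}\,\zeta$ moves by at most $2$. Thus $\operatorname{dist}(\Gamma(\ell),S)\ge3\rho-5$ for all $\ell\in[0,1]$, which excludes (13).

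It follows from the claim, (10) and (11) that

$$\langle c,X_T\rangle\le|\zeta|+2\rho. \tag{14}$$

*The optimum is larger.* Define $a>1$ by $\ln a=\ln(1/\eta)/(4K_0\Lambda)$. Lemma 3.2 gives
$$d(S/a)\le\eta^{-1/4}(d(S)+V)\le2\eta^{1/4}n.$$
By concentration we may assume $\operatorname{dist}(\zeta,S/a)\le2\eta^{1/8}\sqrt n$. Hence
$$\operatorname{gap}(x_0)=\max_{x\in S}\langle c,x\rangle\ge a\,(|\zeta|-2\eta^{1/8}\sqrt n).$$
Now $\eta^{1/8}\lesssim1/\Lambda$, whereas $\Lambda\ln a\to\infty$. Together with (14), this gives
$$\frac{\langle c,X_T\rangle}{\operatorname{gap}(x_0)}\le\frac{1+O(1/\Lambda)}{a}\le a^{-1/2}.$$
Since $\ln a\le1$, the remaining fraction of the gap is $\Omega(\ln(1/\eta)/\Lambda)$. Assumption A.3 gives $1/\eta\ge\frac14(\sqrt n/\ln T)^{4/5}$, and the theorem follows. □

By a union bound, the conclusion also holds for the best of $T$ runs from $x_0$, with probability at least $1-1/T$.

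The theorem also limits smoothing by the addition of facets. Suppose that $\ln m\le n^{1/21}$, and that polynomially many trials reduce the gap to a fraction $\delta$ with constant probability, for random $c$. Then $m\ge n^{\Omega(1/\delta)}$.

## 6 An upper bound for the cube

We now show that the range of $T$ in Theorem 5.1 is optimal up to logarithmic factors in the exponent. Assumptions A are not used in this section.

Let $n$ be large, let $n^{-1/10}\le\epsilon\le1$, and let $c$ be a unit vector with $0<|c_i|\le n^{-1/4}$ for all $i$. By symmetry we may take $c_i>0$. We work in $[0,L]^n$ with $L=n^3$, using standard Gaussian proposals and threshold $0$. Put
$$\beta=\epsilon^{-2}\ln n,\qquad q(s)=e^{-s^2/2},$$
and note that $\beta c_i\le1$.

For $\theta\in[0,1]$, the *$\theta$-chain* moves from $x\in[0,L]$ according to $N(x+\theta,1)$ conditioned on $[0,L]$. Its next position is stochastically increasing in $x$, and its increment is stochastically decreasing in $x$. The conditioning event has probability at least $1/10$, so the increments are uniformly subgaussian.

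**Lemma 6.1** *If the $\theta$-chain $(Z_j)$ starts at $L$, then*
$$\mathbf E[Z_{n+1}-Z_n]\ge-O(n^{-1/2}),\qquad\mathbf E\,q(L-Z_n)\lesssim\theta+n^{-1/2}.$$

PROOF. At distance $s$ from $L$ the mean increment is

$$\theta-\frac{\varphi(s-\theta)-\varphi(L-s+\theta)}{p(s)},\qquad\text{with }\tfrac1{10}\le p(s)\le1. \tag{15}$$

So $\mathbf E(L-Z_j)^2$ grows by at most $O(1)$ per step, and $\mathbf E(L-Z_n)\lesssim\sqrt n$.

Since the chain starts at the top, $Z_j$ is stochastically decreasing in $j$. Its expected increments therefore increase with $j$. The expected increment at time $n$ is thus at least the average of the earlier ones, which proves the first claim.

For the second, take expectations in (15) at time $n$. Then use $q(s)\lesssim\varphi(s-\theta)$ and $\Pr\{Z_n<L/2\}\lesssim\sqrt n/L$. □

Let $P_0(x)$ be the law of a proposal $y$ from $x$, conditioned on feasibility. We call $\langle c,y-x\rangle$ its *gain*. Let $P_\beta(x)$ be $P_0(x)$ tilted by $e^{\beta\langle c,y\rangle}$. Under it, the coordinates take independent steps of the $\beta c_i$-chains. The law $Q(x)$ of an accepted point is $P_0(x)$ conditioned on positive gain.

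Call $x$ *good* if, under $P_\beta(x)$, the gain exceeds $1$ with probability at least $1-n^{-10}$. A point of the cube that lies coordinatewise below a good point is good.

**Lemma 6.2** *Let $x$ be good.*

*(a) In the coordinatewise stochastic order, $Q(x)$ lies above $P_0(x)$, and below $P_\beta(x)$ conditioned on positive gain.*

*(b) Under $Q(x)$ the gain exceeds $1/\beta$ with probability at least $1/4$.*

*(c) A trial from $x$ is accepted with probability at least $\frac14\exp\big(-\beta^2-O(\sum_i[q(x_i)+q(L-x_i)])\big)$.*

PROOF. (a) Efron's theorem [8] states that independent log-concave variables, conditioned on their sum, are jointly stochastically increasing in that sum. The three laws agree conditionally on the gain. Their gains are ordered by likelihood ratio, and the claim follows.

(b) Under $P_\beta(x)$ the gain has a log-concave density $f$, with variance at most $1$ by (3). If $f$ had a mode below $1/2$, goodness would force $f\le2n^{-10}$ on $[1,\infty)$, contradicting the variance bound. So $f$ is non-decreasing on $[0,1/2]$.

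Under $P_0(x)$ the density is proportional to $f(s)e^{-\beta s}$. The interval $(1/\beta,2/\beta)$ therefore has at least $1/e$ times the mass of $(0,1/\beta)$.

(c) Feasibility has probability at least $\exp(-O(\sum_i[q(x_i)+q(L-x_i)]))$. By (3), the logarithmic moment generating function of the gain has second derivative at most $1$. Hence $\mathbf E_{P_0}(dP_\beta/dP_0)^2\le e^{\beta^2}$. By the Cauchy–Schwarz inequality, the gain is positive under $P_0(x)$ with probability at least $e^{-\beta^2}/4$. □

**Theorem 6.1** *Let $n$ be large, let $n^{-1/10}\le\epsilon\le1$, and let $c$ be a unit vector with $0<|c_i|\le n^{-1/4}$ for all $i$. Run Procedure Greedy from the centre of $[-1,1]^n$, with threshold $0$ and Gaussian steps of standard deviation $2n^{-3}$ in each coordinate. With probability at least $1-1/n$, the gap is at most $\epsilon\sqrt n$ after $\exp(O(\epsilon^{-2}\sqrt n\ln n))$ trials.*

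PROOF. In the rescaled cube the target gap is $\epsilon L\sqrt n/2$. Let $Y_0$ be the centre and $Y_1,Y_2,\dots$ the accepted points. We show by induction on $k\le n^5$ that, until the target is reached,

$$Y_k\text{ is good}\qquad\text{and}\qquad\sum_i\big[q(Y_{k,i})+q(L-Y_{k,i})\big]\lesssim\beta\sqrt n. \tag{16}$$

For each $k$ we discard events of probability $O(n^{-10})$.

A point at distance at least $n$ from every facet satisfies (16) and has acceptance probability at least $1/3$. An accepted step from it changes no coordinate by more than $n$, except with probability $e^{-n}$. This proves (16) for $k\le n$.

By Lemma 6.2(a) and monotone coupling [14], we can attach to step $j$ independent uniform variables $U_{j,1},\dots,U_{j,n}$, independent of the past, with the following property. If $Y_j$ is good then, except with probability $n^{-10}$, every $Y_{j+1,i}$ is at most the $U_{j,i}$-quantile of the next position of the $\beta c_i$-chain from $Y_{j,i}$.

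Fix $k>n$, and condition on the history up to accepted step $k-n$. Let $J=\{i\mid Y_{k-n,i}\le L-n^2\}$. If the target has not been reached, then
$$L\sum_{i\in J}c_i+n^2\sqrt n>\epsilon L\sqrt n/2.$$
Hence $\sum_{i\in J}c_i^2\ge\epsilon^2/9$.

At time $k-n$, start $\beta c_i$-chains $Z_{\cdot,i}$, from $Y_{k-n,i}$ if $i\in J$ and from $L$ otherwise. Drive them by the quantiles $U_{j,i}$. These chains are independent. If the earlier points are good and the couplings succeed, then $Y_k\le Z_k$ coordinatewise.

For $i\in J$, the chain stays at distance at least $n$ from $L$ until time $k$, except with probability $e^{-n}$. By (15), its next expected increment is at least $\beta c_i-1/n$. Lemma 6.1 applies to the other coordinates. Since $\sum_ic_i\le\sqrt n$,
$$\mathbf E\langle c,Z_{k+1}-Z_k\rangle\ge\beta\epsilon^2/9-O(1)=\tfrac19\ln n-O(1).$$
The increments are independent and uniformly subgaussian, and $|c|=1$. So this gain is at most $1$ with probability $e^{-\Omega(\ln^2n)}\le n^{-20}$. By Markov's inequality, $Z_k$ is good except with probability $n^{-10}$, and then $Y_k$ is good too.

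By Lemma 6.1, $\sum_iq(L-Z_{k,i})$ has mean $O(\beta\sqrt n)$. By Chernoff's bound it is $O(\beta\sqrt n)$ except with probability $e^{-\sqrt n}$, and it dominates $\sum_iq(L-Y_{k,i})$. For $\sum_iq(Y_{k,i})$, use the other half of Lemma 6.2(a) to compare from below with independent $0$-chains started at $0$ at time $k-n$. The reflection of Lemma 6.1 applies to these chains. This proves (16).

By Lemma 6.2(b), $n^5$ accepted steps from good points gain at least $n^5/(8\beta)>L\sqrt n$, except with exponentially small probability. No run can gain that much, so the target is reached earlier. By (16) and Lemma 6.2(c), each of these accepted steps takes $\exp(O(\beta\sqrt n))$ trials in expectation. Markov's inequality completes the proof. □

With probability $1-o(1)$, a random unit vector satisfies the hypothesis on $c$ and has initial gap $\sum_i|c_i|\ge\sqrt n/2$. Take $\epsilon=\ln^{-2}n$. Then $\exp(O(\sqrt n\ln^5n))$ trials leave a fraction $O(\ln^{-2}n)$ of the gap. By Theorem 5.1, $\exp(\sqrt n/\ln^{10}(2n))$ trials leave a fraction $\Omega(\ln\ln n/\ln n)$, whatever the step lengths.

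## 7 Postlude

The smoothing in [7] cannot be replaced by a better starting point, better rounding or a better choice of radius. With it the Ball Walk is polynomial. Without it, for a typical linear objective on any polytope with polynomially many facets, closing all but a vanishing fraction of the gap takes $\exp(n^{1/2-o(1)})$ trials.

The lower bound does not cover methods that learn a non-isotropic proposal, choose the step length after seeing the direction, or accept worse points. We have not tried to optimise its logarithmic factors. Our upper bound is specific to the cube and to Gaussian steps, and it would be interesting to know which other polytopes admit a bound of $\exp(n^{1/2+o(1)})$.
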